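# Coalition Sampling Sets a Temperature Floor for the Least Core of Local Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Least-core attribution is usually computed from a random sample of coalitions. Kera, Yamauchi, and Nagarajan observed that sampling impairs the identification of contextual distractors. They also introduced the entropic least core (ELC), a smoothing that reaches the nucleolus as its temperature vanishes. We show that, in a class of large games, sampling performs this same smoothing.

We study $n$-player *local games*, in which marginal contributions and interaction degrees are bounded and the interactions have variance of order $n$. Draw $m$ independent uniform coalitions, with $n^{1.01}\le m\le2^n$ for instance. Let $\eta_m$ be the temperature at which the ELC Gibbs distribution has relative entropy $\log(m/n)$. Suppose that $\eta_m$ is bounded away from zero and that this distribution satisfies a variance bound. Then, with high probability, every sampled least-core payoff equals the full-coalition ELC at $\eta_m$, up to vanishing average error. Neither the selector nor annealing below $\eta_m$ changes this. The variance bound holds for all sums of disjoint games of bounded size, and both conditions hold in every local game when $m\le e^{cn}$.

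For repeated copies of a fixed game with empty core, we deduce the exact exponential rate of sampling needed to recover the least-core value. For a family of repeated contextual-distractor games, we find the exact rate needed to give distractors negative credit. For every $\delta>0$, this can take more than $2^{(1-\delta)n}$ samples, although each harmful context occurs in a constant fraction of them.

## 1 Introduction

Game-theoretic attribution treats features or training examples as players and divides a model's output among them. The least core (Maschler et al., 1979) chooses a division that minimizes the largest underpayment of a coalition. This criterion can expose *contextual distractors*, players who help slightly in most contexts and do serious damage in a few valuable ones (Nagarajan et al., 2026). Since there are exponentially many coalitions, the standard computation keeps only a random sample of the constraints (Yan and Procaccia, 2021).

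Kera et al. (2026) examined two choices in this computation: which payoff to select from the least core, and how many coalitions to sample. For the first, they proposed ELC and proved that it converges to the nucleolus at zero temperature. For the second, their experiments showed that sampling damages the identification of harmful players much more than that of useful players. They left scalable identification of distractors as an open direction.

These results do not say which payoff the sampled program computes. One might expect that the loss occurs because the sample misses the harmful contexts. In that case, a sample containing every context many times, combined with a good selector, would be enough.

We show that such a sample can be too small by an exponential factor. In the games we study, the sample size imposes a *temperature floor*: the sampled program follows the ELC path down to this temperature and goes no further. We prove three results, all for independent uniform sampling.

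- **The sampled payoff.** In local games, sampled ELC at temperature $\eta\ge0$ approximates full ELC at temperature $\max\{\eta,\eta_m\}$. This requires that temperature to be bounded away from zero and a mixing condition to hold there (Theorem 4.3). The case $\eta=0$ covers every least-core selector. Both requirements hold automatically for budgets up to $e^{cn}$ (Corollary 4.4).
- **The cost of the least-core value.** For repeated copies of a fixed game with empty core, the exponential rate of the required sample size is the least relative entropy of a dual optimum (Corollary 4.5).
- **The cost of identifying distractors.** For repeated copies of the simple distractor game of Kera et al. (2026), in an explicit parameter range, the distractors' credit changes sign at an explicit exponential sample size (Theorem 5.1). Its exponent can be arbitrarily close to that of full enumeration. Almost all useful players receive positive credit on both sides of the threshold.

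## 2 Related work

Guarantees for sampled cores usually bound the probability that a fresh coalition is underpaid (Balcan et al., 2015; Balkanski et al., 2017; Yan and Procaccia, 2021). As Kera et al. (2026) emphasize, such guarantees do not locate the payoff vector. Worst-case obstacles are also known. Yan and Procaccia (2021) give an exponential lower bound for the nucleolus. Harris et al. (2026) exhibit games that differ on an exponentially small fraction of coalitions and have very different least-core values.

Our lower bounds do not rely on hidden coalitions. A local game is a polynomial of bounded degree, so polynomially many random evaluations determine it with high probability. The obstacle lies in using the sample as a list of constraints.

For a *fixed* score function, the link between sample size and temperature is well established. It underlies freezing in the random energy model (Derrida, 1981). Chatterjee and Diaconis (2018) show that importance sampling needs about $e^{\mathrm{KL}}$ draws when the log-likelihood ratio concentrates. Closest to our theorem, Yang et al. (2024) show that the best of $m$ draws from a memoryless source, under an additive reward, resembles an exponential tilt of relative entropy $\log m$. Dyer et al. (1992) use related entropy thresholds for random $0/1$ polytopes.

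We borrow the change of measure from this literature. In our setting the score has $n-1$ free parameters, which are optimized after the sample is drawn, and the task is to locate the optimizer. The additional ingredients are a local perturbation that makes the objective grow away from ELC (Lemma B.3) and a correction that extends the result to nearly linear budgets.

## 3 Preliminaries

Let $N=\{1,\dots,n\}$ and $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. We write $x(S)=\sum_{i\in S}x_i$ and call $e_S(x)=v(S)-x(S)$ the *excess*. All payoffs are *efficient*, meaning $x(N)=v(N)$, and may have negative entries. Accordingly, "nucleolus" means the prenucleolus. The uniform distribution on $2^N$ is $u$, and logarithms are natural.

### 3.1 Least core, ELC, and sampling

The least-core value is $\varepsilon^*=\min_x\max_{S\ne\emptyset,N}e_S(x)$. For $\theta>0$, the ELC payoff $x_\theta$ minimizes
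$$\theta\log\sum_{S\ne\emptyset,N}\exp(e_S(x)/\theta).$$
It is unique and converges to the nucleolus as $\theta\to0$ (Kera et al., 2026, Proposition 4.2). Including $\emptyset$ and $N$ adds the constant $2$ to the sum and leaves the minimizer unchanged. We therefore work on all of $2^N$.

**Definition 3.1 (Sampled payoff).** Draw $S_1,\dots,S_m$ independently from $u$, and set
$$G_0(x)=\max_{j}e_{S_j}(x),\qquad G_\eta(x)=\eta\log\sum_{j=1}^m\exp(e_{S_j}(x)/\eta)\quad(\eta>0).$$
A *sampled payoff at temperature $\eta\ge0$* is an efficient minimizer of $G_\eta$. The *sampled least-core value* is $\hat\varepsilon_m=\inf_xG_0(x)$.

Every selector applied to the sampled least core returns a sampled payoff at temperature zero. In asymptotic statements, we call budgets *admissible* if $m\le2^n$ and $\log(m/n)/\log\log n\to\infty$.

### 3.2 Local games

For $f:2^N\to\mathbb R$, let $\Delta_if(S)=f(S\cup\{i\})-f(S\setminus\{i\})$ and $\operatorname{osc}_if=\max_S|\Delta_if(S)|$. Let $\chi_i(S)$ be $1$ if $i\in S$ and $-1$ otherwise. Put $\chi_A=\prod_{i\in A}\chi_i$ and $\hat f(A)=\mathbb E_u[f\chi_A]$.

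Distinct players $i,j$ *interact* if $\Delta_i\Delta_jv$ is not identically zero. Equivalently, $\hat v(A)\ne0$ for some $A$ containing both.

**Definition 3.2 (Local game).** A game is *$(q,\rho)$-local* if $\operatorname{osc}_iv\le1$ for every $i$, each player interacts with at most $q$ others, and
$$\sum_{|A|\ge2}\hat v(A)^2\ge\rho n.$$

The first condition fixes the units of value and temperature. The last excludes nearly additive games.

A *direct sum* is a game whose players are partitioned into blocks and whose value is a sum of games on those blocks. We write $g^{\oplus k}$ for the direct sum of $k$ copies of $g$. If $g$ is nonadditive, then after rescaling $g^{\oplus k}$ is local, with parameters independent of $k$.

### 3.3 Repeated distractor games and a motivating example

We use the simple contextual-distractor game of Kera et al. (2026), with a set $U$ of useful players and a set $D$ of distractors, each of size $r\ge2$:
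$$g(S)=\sum_{i\in S\cap U}\gamma_i+a|S\cap D|+b\,\mathbf 1[S=U],\qquad \gamma_i,a,b>0.\tag{1}$$
A distractor ordinarily contributes $a$, but it destroys the bonus $b$ when it joins $U$.

Take $r=2$, $a=1$, $b=5$, and consider $g^{\oplus k}$. The nucleolus gives each distractor $-1/4$. Each block earns its bonus in one sixteenth of all coalitions, so even a modest sample contains every harmful context many times. Nevertheless, the sampled least core gives almost all distractors positive credit until $m$ reaches about $e^{0.252k}$.

**Table 1.** Limiting credit of a typical distractor in the sampled least core as $k\to\infty$, for any selector. The entries come from Theorem 4.3 and the closed forms in Appendix C.

| $(\log m)/k$ | $\to0$ | $0.145$ | $0.252$ | $0.652$ | $\uparrow3\log2$ |
|---|---|---|---|---|---|
| Temperature floor | $\infty$ | $2.30$ | $1.75$ | $1.03$ | $0$ |
| Distractor credit | $+0.375$ | $+0.068$ | $0$ | $-0.130$ | $-0.250$ |

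## 4 The temperature floor

### 4.1 Definition and properties

Let $\lambda_\theta(S)\propto\exp(e_S(x_\theta)/\theta)$ be the Gibbs distribution at the ELC payoff. Its mean excess and relative entropy are
$$\bar e(\theta)=\mathbb E_{\lambda_\theta}e_S(x_\theta),\qquad K(\theta)=\mathrm{KL}(\lambda_\theta\|u).$$
These definitions give
$$\log\frac{\lambda_\theta(S)}{u(S)}=K(\theta)+\frac{e_S(x_\theta)-\bar e(\theta)}{\theta}.\tag{2}$$

A distribution $\mu$ on coalitions is *balanced* if all players have the same membership probability. The first-order condition for ELC says exactly that $\lambda_\theta$ is balanced. For balanced $\mu$, the mean $L(\mu)=\mathbb E_\mu e_S(x)$ is the same for every efficient $x$. By LP duality, the maximum of $L$ over balanced distributions is $\max\{\varepsilon^*,0\}$. We call its maximizers *dual optima* and set
$$K_0=\min\{\mathrm{KL}(\mu\|u):\mu\text{ is a dual optimum}\}.$$

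**Proposition 4.1 (Entropy along the ELC path).** For a nonadditive game, $K$ and $\bar e$ are continuous and strictly decreasing. As $\theta\to\infty$, $K(\theta)\to0$. As $\theta\to0$, $K(\theta)\to K_0$ and $\bar e(\theta)\to\max\{\varepsilon^*,0\}$.

The proof, a standard duality argument, is in Appendix A.

**Definition 4.2 (Temperature floor).** For $m>n$, let $H=\log(m/n)$. If $H<K_0$, the *temperature floor* $\eta_m$ is the solution of $K(\eta_m)=H$. Otherwise, $\eta_m=0$.

We say that $v$ is *$\Gamma$-mixing at $\theta$* if
$$\operatorname{Var}_{\lambda_\theta}f\le\Gamma\sum_i(\operatorname{osc}_if)^2\quad\text{for every }f.$$
Direct sums with bounded blocks are mixing at every temperature, and all $(q,\rho)$-local games are mixing at $\theta\ge q$ (Lemma B.2).

**Theorem 4.3 (Sampling sets a temperature floor).** Fix $q\ge1$, $\rho,\Gamma>0$, and $\tau\in(0,1]$. There is a constant $C_*$ with the following property.

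Let $v$ be $(q,\rho)$-local, with $n\ge C_*$ and $n(\log n)^{C_*}\le m\le2^n$. Let $0\le\eta\le\max\{\eta_m,1/\tau\}$, and put
$$\theta=\max\{\eta,\eta_m\},\qquad R=\sqrt H+\log\log m.$$
Assume that $\theta\ge\tau$ and that $v$ is $\Gamma$-mixing at $\theta$. With probability at least $1-C_*e^{-R}$, the following hold.

1. A sampled payoff at temperature $\eta$ exists, and every such payoff $\hat x$ satisfies
$$\frac1n\|\hat x-x_\theta\|_1\le C_*\sqrt{R/H}.$$
2. If $\eta=0$, then $|\hat\varepsilon_m-\bar e(\theta)|\le C_*R\sqrt{n/H}$.

The proof is in Appendix B. The average payoff error tends to zero for all admissible budgets, and it is $O(n^{-1/4})$ for exponential budgets.

**Corollary 4.4 (All local games).** Given $q$ and $\rho$, there are $c,C>0$ such that the following holds for every $(q,\rho)$-local game with $n\ge C$ and $n(\log n)^C\le m\le e^{cn}$. The floor satisfies
$$c\sqrt{n/H}\le\eta_m\le C\sqrt{n/H},$$
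and the conclusions of Theorem 4.3 hold for each $\eta\in[0,\eta_m]$, with $\theta=\eta_m$ and $C_*=C$.

**Selector view.** Under these hypotheses, the whole sampled least core has $\ell_1$-diameter $o(n)$ for admissible budgets. An LP vertex, the minimum-norm point, and the sampled nucleolus therefore agree on almost all players, up to $o(1)$. ELC at a positive temperature describes their common value, although none of them uses an entropic objective.

**Why does a temperature appear?** By (2), coalitions typical of $\lambda_\theta$ have total probability roughly $e^{-K(\theta)}$ under $u$. A payoff has about $n$ degrees of freedom, so it takes roughly $n$ such coalitions to constrain it. The sample supplies that many when $me^{-K(\theta)}\ge n$, which is the condition $\theta\ge\eta_m$.

### 4.2 Sample size for the least-core value

The floor reaches zero when $H=K_0$. For repeated games, this is the exact threshold for recovering the objective value.

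**Corollary 4.5 (Value threshold).** Fix a game $g$ with $\varepsilon^*(g)>0$, and let $v=g^{\oplus k}$. For admissible budgets with $(\log m)/k\to\alpha$,
$$\hat\varepsilon_m/\varepsilon^*(v)\to1\text{ in probability}\quad\Longleftrightarrow\quad\alpha\ge K_0(g).$$

The proof is in Appendix C. Consider the six-player example in Table 1 of Kera et al. (2026). At its nucleolus, only $U$ and $D$ have maximal excess, so the unique dual optimum is uniform on these two coalitions. Thus $K_0=5\log2$, and the threshold for repeated copies is $2^{(5/6+o(1))n}$.

## 5 Sample size for identifying harmful players

Recovering the signs of the payoffs is easier than recovering the least-core value, but it can still have exponential cost.

Consider the game (1) with $h=b/a$ satisfying $2r<h<2^{2r-1}$. We show in Appendix C that
$$s^h=1+(s-1)(s+1)^{2r-1}$$
has a unique solution $s_0>1$. Define $\theta_0=a/\log s_0$ and
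$$\kappa=\frac{h\,s_0^{h-1}\log s_0}{2(1+s_0)^{2r-1}}+(r-1)\log s_0-(2r-1)\log\frac{1+s_0}{2}.\tag{3}$$

**Theorem 5.1 (Distractor threshold).** Fix such a game $g$ and let $v=g^{\oplus k}$. The nucleolus gives every distractor the negative credit $a-b/(2r)$, and $0<\kappa<(2r-1)\log2$.

Fix $\eta\ge0$, and take admissible budgets with $(\log m)/k\to\alpha$. The following hold with probability tending to one.

1. If $\alpha<\kappa$, every sampled payoff at temperature $\eta$ gives **positive** credit to all but $o(k)$ distractors.
2. Suppose $\alpha>\kappa$. If $0<\eta<\theta_0$, or if $\eta=0$ and $\alpha<(2r-1)\log2$, every sampled payoff at temperature $\eta$ gives **negative** credit to all but $o(k)$ distractors.

In both cases, all but $o(k)$ useful players receive positive credit. Moreover, for every $\delta>0$, the parameters of $g$ can be chosen so that statement 1 holds for all admissible $m\le2^{(1-\delta)n}$.

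The theorem establishes, in these games, the asymmetry between useful and harmful players that Kera et al. (2026) found experimentally. It also limits what better selection or longer annealing can achieve. Under uniform sampling, neither can reduce the worst-case cost of distractor identification to $2^{(1-\delta)n}$ for any fixed $\delta>0$. Each harmful context has frequency $4^{-r}$ throughout, independently of $n$.

## 6 Conclusion

In mixing local games, uniform coalition sampling and entropic smoothing lead to the same payoffs, up to vanishing average error, as long as the temperature stays away from zero. Sample size and temperature are related by $K(\eta_m)=\log(m/n)$. This relation gives exact exponential thresholds for the least-core value and for the signs of distractors in repeated games.

**Limitations and future work.** The bounds concern optimization over independent uniform constraints. They do not apply to adaptive constraint generation, other sampling designs, or methods that first learn the game. They control average error and allow $o(n)$ exceptional players. The constants are not optimized, and we make no quantitative claim about the small or nonlocal games in the experiments of Kera et al. (2026). It remains open to describe sampled payoffs in general local games at temperatures where mixing fails.

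## A Entropy along the ELC path

*Proof of Proposition 4.1.* For balanced $\mu$, identity (2) gives
$$L(\mu)-\theta\,\mathrm{KL}(\mu\|u)=\bar e(\theta)-\theta K(\theta)-\theta\,\mathrm{KL}(\mu\|\lambda_\theta).$$
Hence $\lambda_\theta$ uniquely maximizes the left side over the compact set of balanced distributions. In particular, it depends continuously on $\theta$.

For $|A|\ge2$, the Fourier coefficient of $\log\lambda_\theta$ at $A$ is $\hat v(A)/\theta$. Since $v$ is nonadditive, different temperatures give different distributions. Strict optimality at $\theta_1<\theta_2$ yields
$$\theta_1\bigl(K(\theta_1)-K(\theta_2)\bigr)<\bar e(\theta_1)-\bar e(\theta_2)<\theta_2\bigl(K(\theta_1)-K(\theta_2)\bigr).$$
Both functions are therefore strictly decreasing.

Comparison with $u$ gives $\theta K(\theta)\le\max L-L(u)$, so $K(\theta)\to0$ as $\theta\to\infty$. Comparison with a dual optimum of relative entropy $K_0$ gives
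$$0\le\max L-\bar e(\theta)\le\theta\bigl(K_0-K(\theta)\bigr).$$
Thus $K(\theta)\le K_0$, and $\bar e(\theta)\to\max L$ as $\theta\to0$. Every limit point of $\lambda_\theta$ is then a dual optimum, which forces $K(\theta)\to K_0$. ∎

## B Proof of the temperature floor

We first bound the ELC payoff and verify mixing. We then show that any payoff far from ELC underpays many coalitions, and finally pass to the sample.

Throughout, $v$ is $(q,\rho)$-local. At a fixed $\theta$, we abbreviate $\lambda=\lambda_\theta$, $K=K(\theta)$, $\bar e=\bar e(\theta)$, and $e(S)=e_S(x_\theta)$. Positive constants $c,C$ depend only on $q,\rho,\Gamma,\tau$ and may change between lines.

### B.1 Bounded payoffs and mixing

**Lemma B.1.** For every $\theta>0$, we have $\operatorname{osc}_ie\le4$ for all $i$, and $K\le8n/\theta^2$.

*Proof.* Let $p$ be the common membership probability under $\lambda$. Then
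$$\frac p{1-p}=\mathbb E_\lambda\Bigl[\exp\bigl((\Delta_iv(S)-x_{\theta,i})/\theta\bigr)\Bigm|i\notin S\Bigr],$$
so $|x_{\theta,i}+\theta\log\frac p{1-p}|\le1$. Any two coordinates of $x_\theta$ thus differ by at most $2$. Their average $v(N)/n$ lies in $[-1,1]$. Hence $|x_{\theta,i}|\le3$ and $\operatorname{osc}_ie\le4$.

Averaging (2) under $u$ gives $\theta K\le\bar e-\mathbb E_ue$. The Gibbs variational inequality and the bounded-differences estimate give, for $t>0$,
$$t(\bar e-\mathbb E_ue)\le K+\log\mathbb E_u\exp\bigl(t(e-\mathbb E_ue)\bigr)\le K+2nt^2.$$
Taking $t=2/\theta$ proves the bound on $K$. ∎

**Lemma B.2.** A direct sum with blocks of size at most $q+1$ is $(q+1)$-mixing at every temperature. Every $(q,\rho)$-local game is $\frac12$-mixing at each $\theta\ge q$.

*Proof.* In a direct sum, the blocks are independent under $\lambda$. The first claim follows from the Efron–Stein inequality over blocks and Cauchy–Schwarz within each block.

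For the second, we use the contraction argument of Dobrushin (1968). Let $P_i$ be conditional expectation under $\lambda$ given all memberships except that of $i$, and let $P=\frac1n\sum_iP_i$. The conditional log-odds of $i$ are $(\Delta_iv-x_{\theta,i})/\theta$. Changing the membership of a player who interacts with $i$ therefore changes the conditional probability by at most $1/(2\theta)$. Other players have no effect. Consequently,
$$\sum_j\operatorname{osc}_j(P_if)\le\sum_j\operatorname{osc}_jf-\Bigl(1-\frac q{2\theta}\Bigr)\operatorname{osc}_if.$$
For $\theta\ge q$, the operator $P$ contracts the seminorm $\sum_j\operatorname{osc}_jf$ by the factor $1-1/(2n)$. This factor bounds the eigenvalue of every nonconstant eigenfunction. Since $P$ is self-adjoint on $L^2(\lambda)$,
$$\operatorname{Var}_\lambda f\le2n\langle f,(I-P)f\rangle_\lambda=2\sum_i\mathbb E_\lambda(f-P_if)^2\le\tfrac12\sum_i(\operatorname{osc}_if)^2.\qquad∎$$

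### B.2 Coalitions underpaid by a payoff far from ELC

Write an arbitrary payoff as $x_\theta+\delta$. The next lemma perturbs $\lambda$ in two ways. The first favors coalitions that lose from $\delta$. The second lowers the mean of $e$ without changing any membership probability, which makes these coalitions more frequent under $u$.

**Lemma B.3 (Local perturbation).** Suppose that $\theta\ge\tau$, that $v$ is $\Gamma$-mixing at $\theta$, and that $n\ge C$. Let $\delta\in\mathbb R^n$ satisfy $\delta(N)=0$, and let $0\le\zeta\le c$ and $0\le d\le cn/\theta$. Then the family
$$\mathcal A=\bigl\{S:\ e(S)\ge\bar e-\theta d-C\sqrt n,\quad\delta(S)\le-c\zeta\|\delta\|_1\bigr\}$$
satisfies
$$\log u(\mathcal A)\ge-K+d-C\Bigl(1+\frac{\sqrt n}\theta+\zeta^2n+\frac{\theta^2d^2}n\Bigr).\tag{4}$$

*Proof.* **Choosing separated players.** Let $B_i$ consist of $i$ and the players who interact with $i$. Define
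$$\psi_i=\sum_{A\ni i,\,|A|\ge2}\hat v(A)\chi_A,\qquad w_i=\sum_{A\ni i,\,|A|\ge2}\hat v(A)^2.$$
Every $A\ni i$ with $\hat v(A)\ne0$ lies in $B_i$. Thus $\psi_i$ depends only on $S\cap B_i$, and $|\psi_i|\le2^q$. Also, $w_i\le1$ and $\sum_iw_i\ge\rho n$.

Construct a set $J$ greedily. Alternately choose a remaining player with largest $|\delta_i|$ and a remaining player with largest $w_i$. After each choice, delete all players within distance three of it in the interaction graph. This deletes at most $Q=(q+1)^3$ players. Continue until no player remains.

For either criterion, charge each choice made under that criterion with the players deleted by it and by the next choice. There are at most $2Q$ of them, and none exceeds the chosen player under that criterion. Only the first deletion is left uncharged for $w$. Hence
$$\|\delta_J\|_1\ge\frac{\|\delta\|_1}{2Q},\qquad\|\delta_J\|_2^2\ge\frac{\|\delta\|_2^2}{2Q},\qquad w(J)\ge\frac{\rho n-Q}{2Q}\ge cn.\tag{5}$$

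The sets $B_j$, $j\in J$, are disjoint, and no interaction joins two of them. Let $\omega=S\setminus\bigcup_{j\in J}B_j$. Given $\omega$, the function $e$ is a sum of functions of the separate pieces $S\cap B_j$. These pieces are therefore conditionally independent under $\lambda$. Write $\lambda_j^\omega$ for their laws and $u_j$ for the uniform law on $2^{B_j}$. Lemma B.1 gives
$$\lambda_j^\omega\ge c_0u_j,\qquad c_0=\exp(-4(q+1)/\tau).$$

**Perturbing the pieces.** For a real number $t$, put
$$\phi_j=-\zeta\operatorname{sgn}(\delta_j)\chi_j-t\psi_j.$$
This function has mean zero under $u_j$. Define $\mu$ by keeping the law of $\omega$ and, given $\omega$, drawing the pieces independently from $\lambda_j^\omega+\phi_ju_j$. We verify positivity below.

Let $f$ be either $e$ or the function $S\mapsto\delta(S)$. Fixing the memberships outside $B_j$ leaves the Fourier coefficient of $f$ at any $A$ with $j\in A\subseteq B_j$ unchanged. The reason is that every set containing $j$ with a nonzero coefficient lies in $B_j$. Thus, for every $\omega$,
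$$\begin{aligned}
\mathbb E_\mu[\delta(S)\mid\omega]-\mathbb E_\lambda[\delta(S)\mid\omega]&=-\tfrac12\zeta\|\delta_J\|_1,\\
\mathbb E_\mu[e\mid\omega]-\mathbb E_\lambda[e\mid\omega]&=-\zeta\sum_{j\in J}\operatorname{sgn}(\delta_j)\hat e(\{j\})-t\,w(J).
\end{aligned}\tag{6}$$
Choose $t$ so that the second line equals $-\theta d$. Since $|\hat e(\{j\})|\le2$, (5) gives
$$|t|+\max_{j,S}|\phi_j(S)|\le C(\zeta+\theta d/n).$$
If the constant in the hypotheses on $\zeta,d$ is small enough, this is at most $c_0/2$. Each perturbed law is then a probability distribution whose atoms all have mass at least $c$. Moreover,
$$\mathbb E_\lambda\Bigl[\Bigl(\frac\mu\lambda\Bigr)^2\Bigr]\le\prod_{j\in J}\Bigl(1+\frac{\max\phi_j^2}{c_0}\Bigr)\le\exp\bigl(C\zeta^2n+C\theta^2d^2/n\bigr).\tag{7}$$
Since $\lambda$ is balanced, $\mathbb E_\lambda\delta(S)=0$. It follows that
$$\mathbb E_\mu\delta(S)\le-\frac{\zeta\|\delta\|_1}{4Q},\qquad\mathbb E_\mu e=\bar e-\theta d.$$

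**Finding a likely event.** The shifts in (6) do not depend on $\omega$. For both choices of $f$, the law of total variance and mixing give
$$\operatorname{Var}_\mu f\le\operatorname{Var}_\lambda f+(q+1)\sum_i(\operatorname{osc}_if)^2\le C\sum_i(\operatorname{osc}_if)^2.$$
Thus $\operatorname{Var}_\mu e\le Cn$, and $X=\mathbb E_\mu\delta(S)-\delta(S)$ satisfies $\mathbb E_\mu X^2\le C\|\delta\|_2^2$.

We claim that $\mu(X\ge0)\ge c_1$ for a constant $c_1>0$. This is trivial if $\delta=0$. Otherwise, let $S'$ be a conditionally independent copy of $S$ given $\omega$, and set
$$Y_j=\delta(S\cap B_j)-\delta(S'\cap B_j).$$
Given $\omega$, these variables are independent and symmetric. Also, $\mathbb E|Y_j|\ge c|\delta_j|$, because the two pieces equal $\{j\}$ and $\emptyset$ with probability at least $c$. Khintchine's inequality, Jensen's inequality, and (5) yield
$$2\mathbb E|X|\ge\mathbb E\Bigl|\sum_jY_j\Bigr|\ge c\,\mathbb E\Bigl(\sum_jY_j^2\Bigr)^{1/2}\ge c\Bigl(\sum_j(\mathbb E|Y_j|)^2\Bigr)^{1/2}\ge c\|\delta\|_2.$$
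Since $X$ has mean zero,
$$\tfrac12\mathbb E|X|=\mathbb EX_+\le\bigl(\mathbb EX^2\cdot\mu(X\ge0)\bigr)^{1/2}.$$
This proves the claim.

By Chebyshev's inequality, for large enough $C$ the event
$$\mathcal A'=\{X\ge0,\ |e-\bar e+\theta d|\le C\sqrt n\}\subseteq\mathcal A$$
has $\mu(\mathcal A')\ge c_1/2$.

**Changing measure.** Cauchy–Schwarz and (7) give
$$\lambda(\mathcal A')\ge c\exp\bigl(-C\zeta^2n-C\theta^2d^2/n\bigr).$$
On $\mathcal A'$, identity (2) gives $u/\lambda\ge\exp(-K+d-C\sqrt n/\theta)$. Multiplying these bounds proves (4). ∎

We record one consequence. Apply the lemma with $\delta=0$, $\zeta=0$, and $d=c'n/\theta^2$ for a sufficiently small constant $c'$. Since $u(\mathcal A)\le1$, we obtain $K\ge c'n/(2\theta^2)-C(1+\sqrt n/\theta)$. Hence
$$n/\theta^2\le C(K+1).\tag{8}$$

### B.3 Passing to the sample

*Proof of Theorem 4.3.* We choose $C_*$ last. Since $\log\log m\le\log H+\log\log n$ and $H\ge C_*\log\log n$, increasing $C_*$ makes $R/H$ as small as needed. It also makes $n$ and $H$ as large as needed.

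We have $K\le H\le n$. Either $\theta=\eta_m$ and $K=H$, or $\theta=\eta\le1/\tau$. In both cases, Lemma B.1 and (8) imply
$$cH\le n/\theta^2\le CH.\tag{9}$$
We compare $G_\eta$ with the number
$$\Phi=\bar e+\eta(\log m-K).$$

**A lower bound for every payoff.** The families $\{S:e_S(x)\ge t\}$ are defined by halfspaces in the vector $(\mathbf 1_S,v(S))\in\mathbb R^{n+1}$. Their VC dimension is at most $n+2$.

Let $u_m$ be the empirical distribution of the sample. Vapnik's relative-deviation inequality (Anthony and Shawe-Taylor, 1993), combined with Sauer's lemma, states for such a class that
$$\Pr\Bigl[\exists\mathcal F:\ u(\mathcal F)-u_m(\mathcal F)>\beta\sqrt{u(\mathcal F)}\Bigr]\le4(2m+1)^{n+2}\exp(-m\beta^2/4).$$
Take $\beta^2=n(\log m)^2/(4m)$. With probability at least $1-1/m$, every family in the class with $m\,u(\mathcal F)\ge n(\log m)^2$ contains at least $m\,u(\mathcal F)/2$ draws. Assume that this event holds.

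Given an efficient $x$, apply Lemma B.3 with
$$\delta=x-x_\theta,\qquad\zeta=\sqrt{R/n},\qquad d=C_1R.$$
By (9), the error term in (4) is at most $CR+CC_1^2R^2/H$. Choose $C_1$ large, and then $R/H$ small. The hypotheses on $\zeta$ and $d$ hold because $H\le n$ and $n/\theta\ge\tau n/\theta^2\ge cH$. We obtain $u(\mathcal A)\ge\exp(-K+2R)$, so
$$m\,u(\mathcal A)\ge m\exp(-K)(\log m)^2\ge n(\log m)^2.$$

Since $\sqrt n\le C\theta R$, every $S\in\mathcal A$ satisfies
$$e_S(x)\ge\bar e-C\theta R+c\sqrt{R/n}\,\|\delta\|_1.$$
The coalitions satisfying this inequality form a family in our class. At least $m\exp(-K)\ge1$ draws therefore satisfy it. Thus, simultaneously for all efficient $x$,
$$G_\eta(x)\ge\Phi-C\theta R+c\sqrt{R/n}\,\|x-x_\theta\|_1.\tag{10}$$
In particular, $G_\eta$ is coercive and has a minimizer.

**An upper bound for large budgets.** By (2), $\mathbb E_u\exp((e-\bar e)/\theta)=\exp(-K)$. Markov's inequality shows that, with probability at least $1-e^{-R}$,
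$$\sum_{j=1}^m\exp\bigl((e(S_j)-\bar e)/\theta\bigr)\le m\exp(R-K).\tag{11}$$
Suppose $H\ge(\log n)^2$, so that $\log n\le R$. We have $G_\eta\le G_\theta$ and $\theta(H-K)=\eta(H-K)$. Hence (11) gives
$$G_\eta(x_\theta)\le\bar e+\theta(H-K)+\theta(\log n+R)\le\Phi+2\theta R.$$

**An upper bound for small budgets.** Suppose $H<(\log n)^2$. By (9), $\theta>1/\tau$ for large $n$. Thus $\theta=\eta_m$, $K=H$, and $\Phi=\bar e+\eta\log n$. We adjust $x_\theta$ to compensate the few draws with unusually large excess.

Call $S$ an *outlier* if $e(S)>\bar e+5\theta R$. By (2), outliers have $u$-probability $p_0\le\exp(-H-5R)$. With probability at least $1-e^{-R}$, the number $\ell$ of outlying draws satisfies
$$\ell\le n\exp(-4R)\le n/(\log m)^4.$$
We construct a vector $z$ with $z(N)=0$ such that
$$z(S_j)\ge\theta\log m\ \text{ for outliers},\qquad z(S_j)\ge-\theta\ \text{ for all other draws}.\tag{12}$$
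If $\ell=0$, take $z=0$. When $p_0<m^{-2}$, this case has probability at least $1-1/m$.

Otherwise, assume $p_0\ge m^{-2}$, and condition on the index set $I$ of outliers, where $1\le\ell=|I|\le n/(\log m)^4$. The draws remain independent, and each has density at most $m^2$ relative to $u$.

Let $\xi_j=(\chi_i(S_j))_{i\in N}$, and let $\bar\xi_j$ be its projection onto the zero-sum subspace. Set
$$W=\sum_{l\in I}\bar\xi_l,\qquad W_j=\sum_{l\in I\setminus\{j\}}\bar\xi_l,\qquad\Lambda=\sqrt{8\log m}.$$
For a fixed vector $y$, Hoeffding's inequality and the density bound give
$$\Pr\bigl[|\langle y,\xi_j\rangle|>\Lambda\|y\|_2\bigm|I\bigr]\le2m^{-2}.$$
Given $I$, the vector $W_j$ is independent of $\xi_j$. So with conditional probability at least $1-4/m$, all $j$ satisfy
$$|\langle\mathbf 1,\xi_j\rangle|\le\Lambda\sqrt n,\qquad|\langle W_j,\xi_j\rangle|\le\Lambda\|W_j\|_2.$$

On this event, $n-\Lambda^2\le\langle\bar\xi_j,\xi_j\rangle\le n$, and
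$$\|W\|_2^2=\sum_{l\in I}\langle W,\xi_l\rangle\le\ell n+\ell\Lambda(\|W\|_2+\sqrt n).$$
Since $\ell\Lambda^2\le n$, this implies $\|W\|_2\le2\sqrt{\ell n}$. Consequently, for every $j$,
$$|\langle W_j,\xi_j\rangle|\le3\Lambda\sqrt{\ell n}\le9n/(\log m)^{3/2}.$$
For $j\in I$, it follows that $\langle W,\xi_j\rangle\ge n/2$, because $\Lambda^2\le16(\log n)^2$. For $j\notin I$, we have $W=W_j$. The vector $z=(4\theta\log m/n)W$ has $z(S_j)=\frac12\langle z,\xi_j\rangle$ and therefore satisfies (12) for large $n$.

By a union bound, (11) and (12) hold together except with probability $O(e^{-R}+1/m)$. Put $x'=x_\theta+z$. By (11), every draw has $e(S_j)\le\bar e+\theta(\log n+R)$. Thus (12) gives
$$e_{S_j}(x')\le\bar e+6\theta R,\qquad e_{S_j}(x')\le e(S_j)+\theta.$$
For $0<\eta\le\theta$, these two bounds and (11) yield
$$\sum_j\exp\frac{e_{S_j}(x')-\bar e-6\theta R}{\eta}\le\sum_j\exp\frac{e_{S_j}(x')-\bar e-6\theta R}{\theta}\le n\exp(1-5R)\le n.$$
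Hence $G_\eta(x')\le\Phi+6\theta R$. For $\eta=0$, the same inequality is immediate.

**Combining the bounds.** Since $1/m\le e^{-R}$, the total failure probability is at most $Ce^{-R}$. In either budget range, $\min G_\eta\le\Phi+6\theta R$. By (10) and (9), every minimizer satisfies
$$\|\hat x-x_\theta\|_1\le C\theta\sqrt{nR}\le Cn\sqrt{R/H}.$$
Also, $|\min G_\eta-\Phi|\le C\theta R\le CR\sqrt{n/H}$, and $\Phi=\bar e$ when $\eta=0$. ∎

*Proof of Corollary 4.4.* Take $\tau=1$ and $\Gamma=1/2$. Lemma B.2 allows us to apply (8) at temperature $q$, which gives $K(q)>cn$ for large $n$. If $m\le e^{cn}$, then $H<K(q)$, so $\eta_m>q$. The game is therefore mixing at $\eta_m$, and Theorem 4.3 applies. The bounds on $\eta_m$ are (9). ∎

## C Thresholds for repeated games

Let $v=g^{\oplus k}$. Repeating the ELC payoff of $g$ in every block gives an efficient payoff with a balanced Gibbs distribution. It is therefore the ELC payoff of $v$, and
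$$K_v=kK_g,\qquad\bar e_v=k\bar e_g.$$
By Lemma B.2, mixing holds at every temperature. Rescaling values and temperatures by a common constant lets us apply Theorem 4.3. Note that $(\log m)/k\to\alpha$ implies $H/k\to\alpha$.

### C.1 The least-core value

*Proof of Corollary 4.5.* Since $\varepsilon^*(g)>0$, the game $g$ is nonadditive. Letting $\theta\to0$ in $\bar e_v=k\bar e_g$ gives $\varepsilon^*(v)=k\varepsilon^*(g)$.

If $\alpha<K_0(g)$, then $\eta_m$ tends to $\theta_\alpha=K_g^{-1}(\alpha)\in(0,\infty]$. Statement 2 of Theorem 4.3 gives $\hat\varepsilon_m/k\to\bar e_g(\theta_\alpha)$ in probability, where the value at infinity is understood as a limit. By Proposition 4.1, this is strictly less than $\varepsilon^*(g)$.

If $\alpha\ge K_0(g)$, apply the preceding case to the first $\lceil e^{\alpha'k}\rceil$ draws, where $0<\alpha'<K_0(g)$. The sampled value is nondecreasing in the sample and never exceeds $\varepsilon^*(v)$. Letting $\alpha'\uparrow K_0(g)$ sends $\bar e_g(\theta_{\alpha'})$ to $\varepsilon^*(g)$ and proves convergence. ∎

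### C.2 The sign of a distractor

*Proof of Theorem 5.1.* **The ELC path of one block.** Subtract the additive part of (1). By symmetry, uniqueness, and efficiency, ELC gives $\gamma_i+y$ to useful player $i$ and $a-y$ to each distractor, for some $y=y(\theta)$. With $s=\exp(y/\theta)$, the partition function is
$$Z=s^{-r}\bigl((1+s)^{2r}+\exp(b/\theta)-1\bigr).$$
It is strictly convex in $y$, and its derivative has the sign of $P(s)-\exp(b/\theta)$, where
$$P(s)=1+(s-1)(s+1)^{2r-1}.$$
At the minimizer, we therefore have $s>1$ and
$$\theta=\frac b{\log P(s)},\qquad y=\frac{b\log s}{\log P(s)},\qquad Z=2s^{1-r}(1+s)^{2r-1}.$$
Thus $y$ is continuous and positive. It tends to $b/2^{2r-1}<a$ as $\theta\to\infty$, and to $b/(2r)>a$ as $\theta\to0$. The second limit gives the stated nucleolus credit.

Balancedness gives $\mathbb E_{\lambda_\theta}[|S\cap D|-|S\cap U|]=0$. Hence
$$K_g(\theta)=\lambda_\theta(U)\log P(s)-\log\frac Z{4^r},\qquad\lambda_\theta(U)=\frac{P(s)}{2s(1+s)^{2r-1}}.\tag{13}$$
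At the nucleolus, the maximal excess $b/2$ is attained only by $U$ and $D$. By complementary slackness and balancedness, the unique dual optimum is uniform on these two coalitions. Therefore $K_0(g)=(2r-1)\log2$.

**A unique change of sign.** By convexity of $Z$, the credit $a-y(\theta)$ has the sign of the derivative at $y=a$. This is the sign of $P(s)-s^h$ at $s=\exp(a/\theta)$.

The polynomial $P$ has constant term zero. For $1\le j\le2r$, its coefficient of $s^j$ is
$$\binom{2r-1}{j-1}-\binom{2r-1}{j}.$$
This is negative for $j<r$, zero for $j=r$, and positive for $j>r$. Since $h>2r$, the coefficients of $P(s)-s^h$ change sign twice. Descartes' rule of signs, which also holds for real exponents, allows at most two positive zeros.

One zero is $s=1$, where the derivative is $2^{2r-1}-h>0$. The function tends to $-\infty$, so it has exactly one further zero $s_0>1$. Distractors thus receive positive ELC credit for $\theta>\theta_0$ and negative credit for $\theta<\theta_0$. By continuity and the two limits of $y$, the credit is bounded away from zero outside any neighborhood of $\theta_0$.

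Substituting $P(s_0)=s_0^h$ into (13) shows that $K_g(\theta_0)$ equals $\kappa$ in (3). Proposition 4.1 then gives $0<\kappa<K_0(g)$.

**The sampled signs.** Let $\theta=\max\{\eta,\eta_m\}$. If $\limsup(\log m)/k<\kappa$, then $\theta$ eventually exceeds a constant larger than $\theta_0$. Under the hypotheses of statement 2, $\theta$ eventually lies in a compact subinterval of $(0,\theta_0)$.

In both cases, Theorem 4.3 gives $\|\hat x-x_\theta\|_1=o(k)$ for every sampled payoff, with probability tending to one. Every coordinate of $x_\theta$ is bounded away from zero, so only $o(k)$ signs can differ. This proves statements 1 and 2 and the claim about useful players.

**Approaching full enumeration.** Fix $r$ and $b$. Neither $y(\theta)$ nor $K_g(\theta)$ depends on $a$. For $s>1$ and $r\ge2$,
$$P(s)-s^{2r}=(s-1)\Bigl((s+1)^{2r-1}-\sum_{j=0}^{2r-1}s^j\Bigr)>0.$$
Hence $y(\theta)<b/(2r)$ for every $\theta>0$, and the same strict inequality holds in the limit $\theta\to\infty$. Since $y(\theta_0)=a$, letting $a\uparrow b/(2r)$ forces $\theta_0\to0$. It follows that
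$$\frac{\kappa k}{n}=\frac\kappa{2r}\longrightarrow\Bigl(1-\frac1{2r}\Bigr)\log2.$$
Given $\delta>0$, choose $r\ge2$ with $1/(2r)<\delta$, and then choose $a$ sufficiently close to $b/(2r)$. Every admissible budget $m\le2^{(1-\delta)n}$ then satisfies $\limsup(\log m)/k<\kappa$. ∎
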